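\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Sinf}{\mathbf{S}}
\newcommand{\Us}{\mathbf{1}}
\newcommand{\sheaf}[1]{\mathcal{#1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[2]{\{\,#1 \, : \, #2\,\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Multinomial coefficients as cocycles: a short proof]{A short proof of the homological characterization of generalized multinomial coefficients on nondegenerate products}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
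Vigneaux proved that, on a nondegenerate product of two finite variables, every $1$-cocycle of combinatorial information cohomology is a Fonten\'e-Ward multinomial coefficient. We give a short proof by induction on the total count. Once the cocycle is divided by the expected answer, the inductive step only asks that a graph of histograms be connected. The combinatorial fundamental equation of information theory, on which the original proof rests, is not needed, and its solution becomes a corollary. For variables with at least two values each, the same induction works whenever the bipartite graph of joint outcomes is connected and has no two leaves with a common neighbor. This condition is also necessary for the structure generated by two incomparable variables.
\end{abstract}

\maketitle
\tableofcontents

\section{Motivations and main results}\label{sec:intro}

Let $(\nu_{ij})$ be a $k\times l$ table of nonnegative integers, with row sums $r_i$, column sums $c_j$ and total $n$. To distribute $n$ labeled objects among its cells, one may assign either the rows or the columns first. Therefore
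\begin{equation}\label{eq:intro}
\binom{n}{r_1,\dots,r_k}\prod_{i=1}^k\binom{r_i}{\nu_{i1},\dots,\nu_{il}}
=\binom{n}{c_1,\dots,c_l}\prod_{j=1}^l\binom{c_j}{\nu_{1j},\dots,\nu_{kj}}.
\end{equation}
For large $n$, Stirling's formula turns this into the chain rule for Shannon entropy, $H(X)+H(Y|X)=H(Y)+H(X|Y)$.

The identity \eqref{eq:intro} is a cancellation of factorials, so it survives when they are deformed. A sequence $D=\{D_n\}_{n\geq 1}$ of positive reals is \emph{admissible} if $D_1=1$. Replacing $n!$ by $[n]_D!:=D_1\cdots D_n$, with $[0]_D!:=1$, gives the generalized coefficients of Fonten\'e \cite{Fontene} and Ward \cite{Ward}; see also Gould \cite{Gould}. They include the Gaussian and the Fibonomial coefficients.

Baudot and Bennequin \cite{BB} interpreted the entropic chain rule as a $1$-cocycle condition in \emph{information cohomology}, a theory developed further in \cite{Vig-structures}. Vigneaux \cite{Vig} then introduced a module of coefficients whose cocycle condition is modeled on \eqref{eq:intro}. His main result \cite[Prop.~6]{Vig} says that if $XY$ is a nondegenerate product of finite variables, then any $1$-cocycle agrees on $X$, $Y$ and $XY$ with the Fonten\'e-Ward coefficient of a single admissible sequence.\footnote{Statement numbers and comparisons refer to the arXiv version of \cite{Vig}, of March 2020; we have not compared with the journal version. Two slips in its definition of nondegeneracy are discussed in Remark~\ref{rem:reading}.}

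The proof in \cite{Vig} parallels the one for entropy. It first solves a discrete version of Tverberg's fundamental equation of information theory (FEITH) \cite{Tverberg}, by establishing a partial symmetry and then solving a recurrence. Next, it derives two further recurrences, which reduce general histograms to histograms with two entries. Finally, it applies the FEITH to a chain of $2\times2$ blocks and identifies the sequences obtained from them.

We prove the same statement (Theorem~\ref{thm:main}) without the FEITH and without these recurrences. Divide the cocycle by the expected answer, and suppose that the quotient equals $1$ on histograms of total less than $n$. If a table of total $n$ occupies at least two rows and two columns, each row and each column has total less than $n$. Both products in the analogue of \eqref{eq:intro} then disappear, so \emph{the quotient takes the same value on the row sums and on the column sums}. It remains to check that these equalities link all the relevant histograms, which is Lemma~\ref{lem:connected}.

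The choice of the sequence $D$, the observation \eqref{eq:pure} and the two kinds of tables that occur in Lemma~\ref{lem:connected} come from \cite{Vig}. Our contribution is the induction, which removes the need to solve any equation on those tables. Comparing two solutions in the first degree where they may differ is a classical device, used for instance by Lazard \cite{Lazard} for formal group laws.

The solution of the combinatorial FEITH and the description of $H^1$ given in \cite{Vig} follow as Corollaries~\ref{cor:FEITH} and~\ref{cor:H1}. The asymptotic results of \cite[Sec.~5]{Vig} do not depend on the characterization, and we do not revisit them. Our last section is a complement that the main proof does not use. It replaces nondegeneracy by a condition on the graph of joint outcomes, which is necessary and sufficient when the structure is generated by two incomparable variables.

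\section{Information structures and counting functions}\label{sec:counting}

We recall the setting of \cite{Vig}. A \emph{finite information structure} $(\Sinf,\sheaf E)$ consists of a poset $\Sinf$ of \emph{variables} and a functor $\sheaf E$, which assigns a finite set $E_X$ to each variable $X$ and a surjection $E_X\to E_Y$ to each arrow $X\to Y$ (read ``$X$ refines $Y$''). The requirements are:
\begin{enumerate}
\item there is a terminal object $\Us$, and $E_\Us$ is a point;
\item only identity arrows induce bijections;
\item two variables with a common refinement have a product $XY$, and the induced map $E_{XY}\to E_X\times E_Y$ is injective.
\end{enumerate}
We regard $E_{XY}$ as a subset of $E_X\times E_Y$.

Let $\sheaf C_X$ be the set of nonzero functions $\mu:E_X\to\Nn$, called \emph{counting functions}. The \emph{magnitude} of $\mu$ is $\norm\mu:=\sum_x\mu(x)$, and $e_x$ denotes the unit mass at $x$. We say that $\mu$ is \emph{pure} if its support is one point, and \emph{mixed} otherwise. For an arrow $X\to Y$, summation over the fibers gives a surjection $Y_*:\sheaf C_X\to\sheaf C_Y$.

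An element $\nu$ of $\sheaf C_{XY}$ is thus a table that vanishes outside $E_{XY}$. Its \emph{marginals} $X_*\nu$ and $Y_*\nu$ list the row sums and the column sums. Its nonzero rows $\nu(x,\cdot)$ belong to $\sheaf C_Y$, and its nonzero columns $\nu(\cdot,y)$ to $\sheaf C_X$.

\section{Combinatorial information cohomology}\label{sec:cohomology}

The coefficients are the multiplicative groups $\sheaf G_X$ of functions $\sheaf C_X\to\Rr_+^*$. We only need the complex of \cite[Sec.~4]{Vig} in low degrees, where it reads as follows. A \emph{$1$-cochain} is a family $\psi$ of functions $\psi[X]\in\sheaf G_X$, one for each variable. It is a \emph{$1$-cocycle} if, for every ordered pair $(X,Y)$ that has a product and every $\nu\in\sheaf C_{XY}$,
\begin{equation}\label{eq:cocycle}
\psi[XY](\nu)=\psi[X](X_*\nu)\prod_{x\in\supp X_*\nu}\psi[Y](\nu(x,\cdot)).
\end{equation}
The $1$-cocycles form a group $Z^1(\sheaf G)$ under pointwise multiplication. For $Y=X$ and a pure $\mu$, equation \eqref{eq:cocycle} says that $\psi[X](\mu)=\psi[X](\mu)^2$. Hence every $1$-cocycle satisfies
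\begin{equation}\label{eq:pure}
\psi[X](\mu)=1\quad\text{whenever $\mu$ is pure.}
\end{equation}

The \emph{Fonten\'e-Ward coefficient} of an admissible sequence $D$ is the $1$-cochain
\[
W_D[X](\mu):=\frac{[\norm\mu]_D!}{\prod_{x\in E_X}[\mu(x)]_D!}.
\]
It is a cocycle, because the factorials of the row sums cancel in \eqref{eq:cocycle}. If $x\neq x'$, then
\begin{equation}\label{eq:recover}
W_D[X]\big((n-1)e_x+e_{x'}\big)=D_n\qquad(n\geq1),
\end{equation}
so $W_D[X]$ determines $D$ for any $X\neq\Us$.

\subsection{Computation of $H^0$}\label{sec:H0}

A \emph{$0$-cochain} is a function $\Psi:\Nn^*\to\Rr_+^*$, and its coboundary is
\[
\delta\Psi[X](\mu):=\Psi(\norm\mu)^{-1}\prod_{x\in\supp\mu}\Psi(\mu(x)).
\]
By definition, $H^0(\Sinf,\sheaf G)=\ker\delta$ and $H^1(\Sinf,\sheaf G)=Z^1(\sheaf G)/\operatorname{im}\delta$. We have $\delta\Psi=W_D$, where $[n]_D!=\Psi(1)^n/\Psi(n)$, and every admissible $D$ arises in this way. The coboundaries are therefore exactly the cochains $W_D$. If $\Sinf$ has an object other than $\Us$, then \eqref{eq:recover} shows that $\delta\Psi=1$ if and only if $\Psi(n)=\Psi(1)^n$ for all $n$. In that case $H^0$ consists of the exponentials, as in \cite[Prop.~4]{Vig}.

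\subsection{Computation of $H^1$}

We start with the hypothesis of the theorem \cite[Def.~2]{Vig}.

\begin{defi}\label{def:nondegenerate}
A product $XY$ is \emph{nondegenerate} if one can number the outcomes, $E_X=\{x_1,\dots,x_k\}$ and $E_Y=\{y_1,\dots,y_l\}$ with $k,l\geq2$, and choose a lattice path from $(1,1)$ to $(k-1,l-1)$, with steps $(1,0)$ and $(0,1)$, so that the following hold.
\begin{enumerate}
\item[(N1)] For each step $(a,b)\to(a+1,b)$, every $\mu\in\sheaf C_X$ supported in $\{x_a,\dots,x_k\}$ is the marginal of some $\nu\in\sheaf C_{XY}$ supported in
\[
\{(x_a,y)\}\cup\set{(x_i,y')}{a<i\leq k},
\]
where $(y,y')$ is either $(y_b,y_{b+1})$ or $(y_{b+1},y_b)$. The same holds for each step $(a,b)\to(a,b+1)$, with the roles of $X$ and $Y$ exchanged.
\item[(N2)] For each point $(a,b)$ of the path, $E_{XY}$ contains at least three cells of the block $\{x_a,x_{a+1}\}\times\{y_b,y_{b+1}\}$.
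\end{enumerate}
\end{defi}

\begin{remark}\label{rem:reading}
This is the definition as it is used in the proof of \cite[Prop.~6]{Vig}. The printed wording differs in two places. First, its path ends at $(k,l)$, where the block has only one cell, so that no product would qualify. Second, it joins the two possible supports in (N1) by a union sign, whereas the proof treats them as alternatives. With a literal union the theorem would be false; see Remark~\ref{rem:examples}.
\end{remark}

Given a product $XY$ and an integer $n\geq2$, we define a graph $\Gamma_n$. Its vertices are the mixed counting functions of magnitude $n$ in $\sheaf C_X\sqcup\sheaf C_Y$. Two vertices are adjacent when they are the two marginals of a table in $\sheaf C_{XY}$.

\begin{lem}\label{lem:connected}
If $XY$ is nondegenerate, then $\Gamma_n$ is connected for every $n\geq2$.
\end{lem}

\begin{proof}
Let $R_a$ be the set of vertices with support $\{x_a,x_{a+1}\}$, and $C_b$ the set of those with support $\{y_b,y_{b+1}\}$. Take a point $(a,b)$ of the path. By (N2), the rows $x,x'$ and the columns $y,y'$ of its block can be named so that the tables
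\[
\begin{array}{c|cc}
 & y & y'\\ \hline
x & n-i-j & j\\
x' & i & 0
\end{array}
\qquad (i,j\geq1,\quad i+j\leq n)
\]
belong to $\sheaf C_{XY}$. Their marginals are $r_i=(n-i)e_x+ie_{x'}$ and $c_j=(n-j)e_y+je_{y'}$. Thus every vertex of $R_a$ is adjacent to $c_1$, and every vertex of $C_b$ to $r_1$, so $R_a\cup C_b$ is connected. Consecutive points of the path share a coordinate, hence all the sets $R_a$ and $C_b$ lie in one component.

Now let $\mu\in\sheaf C_X$ be any vertex, and $x_a$ the first point of its support. If $a=k-1$, then $\mu\in R_a$. Otherwise $a<k-1$, and the path has a step $(a,b)\to(a+1,b)$. The table given by (N1) has the positive sums $\mu(x_a)$ and $n-\mu(x_a)$ in the columns $y_b$ and $y_{b+1}$, in some order. It therefore joins $\mu$ to a vertex of $C_b$. The vertices in $\sheaf C_Y$ are treated symmetrically.
\end{proof}

\begin{theorem}[{\cite[Prop.~6]{Vig}}]\label{thm:main}
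Let $XY$ be a nondegenerate product in a finite information structure. For every $\psi\in Z^1(\sheaf G)$, there is a unique admissible sequence $D$ such that
\begin{equation}\label{eq:conclusion}
\psi[X]=W_D[X],\qquad\psi[Y]=W_D[Y],\qquad\psi[XY]=W_D[XY].
\end{equation}
\end{theorem}

\begin{proof}
Put $\mu_n:=(n-1)e_{x_1}+e_{x_2}$. By \eqref{eq:recover}, the only candidate is $D_n:=\psi[X](\mu_n)$, and it is admissible by \eqref{eq:pure}. The cocycle $\chi:=\psi/W_D$ then satisfies $\chi[X](\mu_n)=1$ for all $n$.

We show by induction on $n$ that $\chi[X]$ and $\chi[Y]$ equal $1$ on all counting functions of magnitude $n$. For the pure ones this is \eqref{eq:pure}, which settles $n=1$. Let $n\geq2$, and let $\nu\in\sheaf C_{XY}$ have magnitude $n$ and two mixed marginals. All its rows and columns have magnitude less than $n$. By the induction hypothesis, the equations \eqref{eq:cocycle} for $(X,Y)$ and $(Y,X)$ reduce to
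\[
\chi[X](X_*\nu)=\chi[XY](\nu)=\chi[Y](Y_*\nu).
\]
So $\chi$ takes equal values at adjacent vertices of $\Gamma_n$. It equals $1$ at the vertex $\mu_n$, hence at every vertex by Lemma~\ref{lem:connected}. This completes the induction. Finally, \eqref{eq:cocycle} gives $\chi[XY]=1$.
\end{proof}

The rest of this section derives the other statements of \cite[Sec.~4.2]{Vig} from the theorem.

\begin{ex}\label{ex:square}
Suppose that $\Sinf$ consists of four distinct objects $\Us$, $X$, $Y$ and $XY$. Let $f\in\sheaf G_X$ and $g\in\sheaf G_Y$ equal $1$ on pure counting functions and satisfy
\begin{equation}\label{eq:symmetric}
f(X_*\nu)\prod_{x\in\supp X_*\nu}g(\nu(x,\cdot))=g(Y_*\nu)\prod_{y\in\supp Y_*\nu}f(\nu(\cdot,y))
\end{equation}
for all $\nu\in\sheaf C_{XY}$. Set $\psi[\Us]=1$, $\psi[X]=f$, $\psi[Y]=g$, and let $\psi[XY](\nu)$ be the common value in \eqref{eq:symmetric}. Then $\psi$ is a cocycle. Indeed, \eqref{eq:cocycle} is immediate when the first variable is $\Us$ or refines the second, and it holds by construction for $(X,Y)$ and $(Y,X)$. On a table with one nonzero row, $\psi[XY]$ is the value of $g$ on that row, so the equation for $(X,XY)$ is the one for $(X,Y)$. The pair $(Y,XY)$ is symmetric.
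\end{ex}

\begin{cor}[{Combinatorial FEITH, \cite[Prop.~5]{Vig}}]\label{cor:FEITH}
Let $f,g:\Nn^2\to\Rr_+^*$ equal $1$ whenever one of their arguments is zero. Then
\begin{equation}\label{eq:FEITH}
f(\nu_0+\nu_2,\nu_1)\,g(\nu_0,\nu_2)=g(\nu_0+\nu_1,\nu_2)\,f(\nu_0,\nu_1)
\end{equation}
holds on $\Nn^3$ if and only if there is an admissible $D$ such that, for all $i,j\in\Nn$,
\[
f(i,j)=g(i,j)=\frac{[i+j]_D!}{[i]_D!\,[j]_D!}.
\]
\end{cor}

\begin{proof}
In Example~\ref{ex:square}, let $E_{XY}$ be a $2\times2$ block without its last cell. This product is nondegenerate, with a path reduced to a point. For the table $\left(\begin{smallmatrix}\nu_0&\nu_2\\ \nu_1&0\end{smallmatrix}\right)$, equation \eqref{eq:symmetric} is \eqref{eq:FEITH}. Theorem~\ref{thm:main} gives one implication, and the other holds because $W_D$ is a cocycle.
\end{proof}

Let $\mathfrak D$ be the group of admissible sequences under termwise multiplication, and $\Sinf^*$ the poset $\Sinf$ without $\Us$. A variable is \emph{minimal} if no other variable refines it.

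\begin{cor}\label{cor:H1}
Let $(\Sinf,\sheaf E)$ be a finite information structure of bounded height whose minimal variables are nondegenerate products. Then
\[
Z^1(\sheaf G)\cong\mathfrak D^{\pi_0(\Sinf^*)}\qquad\text{and}\qquad H^1(\Sinf,\sheaf G)\cong\mathfrak D^{\pi_0(\Sinf^*)}/\mathfrak D,
\]
where $\mathfrak D$ is embedded diagonally.
\end{cor}

\begin{proof}
Let $\psi$ be a cocycle and $M$ a minimal variable. By Theorem~\ref{thm:main}, there is a $D$ such that $\chi=\psi/W_D$ satisfies $\chi[M]=1$. If $M\to Z$, equation \eqref{eq:cocycle} for $(Z,M)$ gives $\chi[Z]\circ Z_*=1$, hence $\psi[Z]=W_D[Z]$. Every variable is refined by a minimal one. So each $Z\neq\Us$ receives a sequence, which is unique by \eqref{eq:recover} and is the same at both ends of any arrow of $\Sinf^*$.

Conversely, a choice of one sequence per component defines a cocycle, because $W_D[\Us]=1$ for all $D$ and the variables other than $\Us$ in an equation \eqref{eq:cocycle} lie in a single component. By Section~\ref{sec:H0}, the coboundaries are the constant choices.
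\end{proof}

\section{Extension to degenerate products}\label{sec:degenerate}

Connectivity hypotheses already appear in the probabilistic theory \cite{BB}, and degenerate cases of that theory are discussed in \cite{Vig-structures}. For counting functions, our argument leads to an exact condition. Let $B$ be the bipartite graph with vertex set $E_X\sqcup E_Y$ and edge set $E_{XY}$. It has no isolated vertices. We call \emph{twin leaves} two vertices of degree one with the same neighbor.

\begin{prop}\label{prop:sharp}
Let $XY$ be a product in a finite information structure, with $|E_X|\geq2$ and $|E_Y|\geq2$. If $B$ is connected and has no twin leaves, then every $1$-cocycle satisfies \eqref{eq:conclusion} for a unique admissible $D$. The converse holds when $\Sinf$ consists of four distinct objects $\Us$, $X$, $Y$ and $XY$.
\end{prop}

\begin{proof}
Suppose that $B$ is connected and has no twin leaves. By the proof of Theorem~\ref{thm:main}, it suffices to show that each $\Gamma_n$ is connected. View a vertex of $\Gamma_n$ as $n$ tokens on one side of $B$, not all at the same place. Two such configurations are adjacent if one is obtained from the other by moving every token along an edge.

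For $n=2$, the vertices are pairs of distinct points on the same side. Two tokens at distance at least $4$ can both move inward along a shortest path. So it is enough to connect the pairs at distance $2$. Call a vertex $v$ of $B$ \emph{inner} if it is not a leaf, and let $P_v$ be the set of pairs of its neighbors. If $u$ and $v$ are adjacent inner vertices, then
\begin{equation}\label{eq:shift}
\text{every }\{u,u'\}\in P_v\text{ is adjacent to every }\{v,v'\}\in P_u,
\end{equation}
through the edges $uv'$ and $u'v$. In particular, two pairs of $P_v$ that share an inner vertex lie in the same component. Any two pairs of $P_v$ contain inner vertices, say $u$ and $w$ respectively, since there are no twin leaves. If $u\neq w$, both pairs share an inner vertex with $\{u,w\}\in P_v$. Thus $P_v$ lies in one component. By \eqref{eq:shift}, this component does not depend on $v$, because the inner vertices span a connected subgraph of $B$. Hence $\Gamma_2$ is connected.

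For $n>2$ and a vertex $p$ of $\Gamma_2$, let $V_p$ be the set of vertices of $\Gamma_n$ whose support contains $p$. Suppose that $p$ and $q$ are adjacent in $\Gamma_2$. As long as two tokens move back and forth between $p$ and $q$, the configuration stays mixed. Meanwhile, the other tokens can walk from any positions on the side of $p$ to any positions on the side of $q$. Their walks have odd lengths, which can be made equal by retracing an edge. So $V_p\cup V_q$ lies in one component. The sets $V_p$ cover $\Gamma_n$, and $\Gamma_2$ is connected with at least two vertices, hence $\Gamma_n$ is connected.

For the converse we use Example~\ref{ex:square}. If there are twin leaves, say $x,x'\in E_X$, set $f(\mu)=2^{\mu(x)\mu(x')}$ and $g=1$. Equation \eqref{eq:symmetric} holds because the rows $x$ and $x'$ are confined to one and the same column. But $g=W_D[Y]$ forces $D_n=1$ for all $n$, and $f\neq1$.

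If $B$ is disconnected, fix a component $K$. Define both $f$ and $g$ by the formula $2^{s^2t}$, where $s$ and $t$ are the masses inside and outside $K$. Each row and each column lies in one component, so the two products in \eqref{eq:symmetric} equal $1$, and $f(X_*\nu)=g(Y_*\nu)$. For $x\in E_X\cap K$ and $x'\in E_X\setminus K$, we have $f(2e_x+e_{x'})\neq f(e_x+2e_{x'})$. By \eqref{eq:recover}, $f$ is not of the form $W_D[X]$.
\end{proof}

\begin{remark}\label{rem:examples}
Proposition~\ref{prop:sharp} applies when $B$ is a path on ten vertices. That product is degenerate: condition (N1) for the first step would require two vertices whose neighbors cover the five vertices of the other side.

On the other hand, take $k=3$, $l=2$ and
\[
E_{XY}=\{(x_1,y_1),(x_2,y_1),(x_3,y_1),(x_2,y_2)\}.
\]
Condition (N2) holds, and (N1) would hold too if its two alternatives were merged into a union. Yet $x_1$ and $x_3$ are twin leaves, so \eqref{eq:conclusion} fails for some cocycle of the structure with four objects.
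\end{remark}

\begin{thebibliography}{9}

\bibitem{BB}
P.~Baudot and D.~Bennequin.
The homological nature of entropy.
\emph{Entropy}, 17(5):3253--3318, 2015.

\bibitem{Fontene}
G.~Fonten\'e.
G\'en\'eralisation d'une formule connue.
\emph{Nouv. Ann. Math. (4)}, 15:112, 1915.

\bibitem{Gould}
H.~W. Gould.
The bracket function and Fonten\'e-Ward generalized binomial coefficients with application to Fibonomial coefficients.
\emph{Fibonacci Quart.}, 7:23--40, 1969.

\bibitem{Lazard}
M.~Lazard.
Sur les groupes de Lie formels \`a un param\`etre.
\emph{Bull. Soc. Math. France}, 83:251--274, 1955.

\bibitem{Tverberg}
H.~Tverberg.
A new derivation of the information function.
\emph{Math. Scand.}, 6:297--298, 1958.

\bibitem{Vig}
J.~P. Vigneaux.
A homological characterization of generalized multinomial coefficients related to the entropic chain rule.
arXiv:2003.02021, March 2020.
Published as: A characterization of generalized multinomial coefficients related to the entropic chain rule,
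\emph{Aequationes Math.}, 97(2):231--255, 2023.

\bibitem{Vig-structures}
J.~P. Vigneaux.
Information structures and their cohomology.
\emph{Theory Appl. Categ.}, 35:1476--1529, 2020. arXiv:1709.07807.

\bibitem{Ward}
M.~Ward.
A calculus of sequences.
\emph{Amer. J. Math.}, 58(2):255--266, 1936.

\end{thebibliography}

\end{document}
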